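# Consensus Cutoff Mechanism: Deterministic, Strategyproof and Approximately Fair Matching in Large Markets with Arbitrary Hereditary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many matching markets restrict how students may be distributed among colleges. Under general hereditary constraints, strategyproofness, fairness and weak nonwastefulness are incompatible. We show that in a large market it suffices to relax the last two slightly, without randomization and without any assumption on preferences.

For $n$ students, $m\le n$ colleges and any hereditary constraint, there is a deterministic strategyproof mechanism that is always feasible and has three properties at every preference profile. It is fair once $k$ students are set aside. For the other students, it is weakly nonwasteful up to $k$ vacant seats per college. Its welfare, with individual scores in $[0,1]$, is at most $k$ below that of every fair matching that leaves room for $k$ more students at each college. Here $k=O(m^{1/3}(n\log n)^{2/3})$, and $k=n^{1/2+o(1)}$ for fixed $m$. The exponent $1/2$ is optimal for the welfare guarantee.

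This mechanism comes from an existence proof and is not claimed to be computationally efficient. An explicit polynomial-time variant has the first two properties with $k=O(m^{4/3}n^{8/9})$.

## 1 Introduction

Applications of two-sided matching often involve constraints beyond the capacities of individual colleges. Examples include regional caps, shared budgets and seats that can be given to only one of several colleges. All of these are *hereditary*: a feasible matching stays feasible when students are removed. If the feasible vectors also form an M♮-convex set, Generalized Deferred Acceptance (GDA) is strategyproof, fair and weakly nonwasteful (Kojima et al., 2018; Kimura et al., 2023). For general hereditary constraints, no mechanism has all three properties (Cho et al., 2022).

Kimura et al. (2023) therefore asked for a strategyproof mechanism that balances fairness and welfare under every hereditary constraint. Their Multi-Stage GDA (MS-GDA) performs well in experiments when the constraint is close to M♮-convex. They measure the students' Borda score and, among other things, the share of student pairs without justified envy.

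Later work approaches the same question in several ways. Cho et al. (2024) bound the number of peers a student may envy, but for arbitrary priorities their strategyproof mechanism with little envy has only a very weak efficiency guarantee. Wakasugi et al. (2026) determine which relaxations in two families of fairness and nonwastefulness conditions are compatible, without requiring strategyproofness. Sun and Yokoo (2026) learn strategyproof menus and evaluate envy and waste empirically. For ordinary capacities, Kannan et al. (2015) use differential privacy to obtain approximate stability with approximate incentives.

We give a worst-case answer that needs no convexity. Our *Consensus Cutoff mechanism* (CC) is deterministic, exactly strategyproof and exactly feasible under every hereditary constraint. Its errors in fairness, waste and welfare, defined in Section 2, are bounded by

$$k=\min\left\{O\big(m^{1/3}(n\ln n)^{2/3}\big),\ \sqrt n\,(m\ln n)^{O(m)}\right\}.\tag{1}$$

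If $m=o(n/\ln^2 n)$, the share of student pairs with justified envy thus tends to zero at every profile. The average normalized Borda score is then at most $o(1)$ below that of the best fair matching with $k$ spare seats per college.

The main difficulty is agreement. To make truthful reporting optimal, we compute each student's options from the reports of the others. Different students then use slightly different data, and a hereditary constraint may demand a discontinuous decision, such as which college to expand. We show that almost all students can nevertheless arrive at *exactly the same* approximate description of the market, deterministically and at every profile.

We also show that the form of the result is necessary, already for two colleges with flexible quotas. The welfare guarantee requires $k=\Omega(\sqrt n)$. The error becomes linear if the spare seats are removed from the benchmark, or if we also require that only a few students have any justified envy.

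## 2 Model

There is a set $S$ of $n\ge3$ students and a set $C=\{1,\dots,m\}$ of colleges, where $2\le m\le n$.

- Each college $i$ has a fixed strict priority order. The rank of $s$ in this order is $r_i(s)\in\{1,\dots,n\}$, where $1$ is best.
- Each student reports an ordered list of acceptable colleges. The set $\Theta$ of lists has size at most $(m+1)^m$. A profile is $P\in\Theta^S$, and $P_{-s}$ omits the report of $s$. If some contracts are unavailable, we delete them from the lists beforehand.
- The constraint is a finite set $F\subseteq\mathbb Z_+^m$. It is *hereditary*: $0\in F$, and $0\le\nu'\le\nu\in F$ implies $\nu'\in F$.

A matching $Y$ assigns each student to at most one college on her list. The vector $\nu(Y)$ counts the students at each college, and $Y$ is *feasible* if $\nu(Y)\in F$. We write $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. A mechanism maps profiles to matchings. It is *strategyproof* if no student can ever obtain a preferred assignment by changing her report.

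Student $s$ has *justified envy* toward $s'$ if she prefers the college of $s'$ to her own assignment and outranks $s'$ there. A matching is *fair* if there is no justified envy. It is *weakly nonwasteful* if $\nu(Y)+e_i\notin F$ whenever some student prefers $i$ to her assignment (Kamada and Kojima, 2017).

**Definition 1 ($k$-stability).** A matching $Y$ is *$k$-stable* if there are a vector $\nu\in F$ and a set of at most $k$ *exceptional* students, the others being *ordinary*, such that:

1. no ordinary student has justified envy toward an ordinary student;
2. $\nu-k\mathbf 1\le\nu(Y)\le\nu$;
3. $\nu+e_i\notin F$ whenever an ordinary student prefers $i$ to her assignment.

Thus $\nu$ is a feasible choice of quotas, at most $k$ seats per college stay vacant, and no quota that an ordinary student would like raised can be raised. A $k$-stable matching is feasible and has at most $2kn$ ordered pairs with justified envy. For $k=0$, the definition says exactly that $Y$ is feasible, fair and weakly nonwasteful.

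Weak nonwastefulness alone says little about welfare, so we also compare scores. Fix a score $v(\theta,i)\in[0,1]$ for assigning a student with list $\theta$ to college $i$. Scores weakly decrease along the list, and an unmatched student scores $0$. Let $W(Y)$ be the total score. Examples are the Borda score divided by $m$ and the number of matched students.

**Definition 2 ($k$-optimality).** A matching $Y$ is *$k$-optimal* if $W(Y)\ge W(Y^*)-k$ for every fair matching $Y^*$ with $\nu(Y^*)+k\mathbf 1\in F$.

We describe fair matchings by cutoffs (Azevedo and Leshno, 2016; Aziz et al., 2024). For $p\in\{0,\dots,n\}^m$, the *menu* of $s$ is $\{i:r_i(s)\le p_i\}$. Give each student the best listed college in her menu, if there is one. The resulting matching is fair. Conversely, every fair matching arises in this way: let $p_i$ be the worst rank admitted to $i$, or $0$ if $i$ is empty.

Write $D(p,P)$ for the count vector of this matching and $W(p,P)$ for its welfare. Raising $p_i$ by one affects one student, who can only move up to $i$. Hence

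$$D(p+e_i,P)\le D(p,P)+e_i,\qquad W(p+e_i,P)\ge W(p,P).\tag{2}$$

Our running example uses the flexible quotas of Kimura et al. (2023).

**Example 1.** Let $N$ be even and $0\le q<N/2$. Colleges $a$ and $b$ each have $q$ seats, and one of them may be expanded to $2N$ seats:

$$F=\{\nu:\nu_a\le2N,\ \nu_b\le q\}\cup\{\nu:\nu_a\le q,\ \nu_b\le2N\}.$$

There are $N$ *applicants*, who have the highest priorities at $a$, and $N/2$ other students with list $(b)$. Applicant $s$ has list $(a)$ if $x_s=0$ and list $(a,b)$ if $x_s=1$. Let $|x|=\sum_s x_s$.

Assigning all applicants to $a$ and leaving $b$ empty matches $N$ students. Assigning everyone who lists $b$ to $b$ and leaving $a$ empty matches $|x|+N/2$. Both matchings are fair, and both stay feasible with $q$ more students at each college. The better one changes at $|x|=N/2$.

## 3 Existing Mechanisms

### 3.1 Sequential mechanisms

Serial dictatorship, Adaptive Deferred Acceptance (Goto et al., 2017) and MS-GDA process students along a master list and never revise a completed stage. This gives strategyproofness, but early students can settle a decision that affects the whole market.

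In Example 1, suppose that the list begins with the applicants and that $|x|=N$. Serial dictatorship expands $a$ after $q+1$ students, as does MS-GDA with its rule for flexible quotas. They match at most $N+q$ students, although $3N/2$ can be matched fairly.

Sample and Deferred Acceptance (see Cho et al., 2024) lets a small group determine the quotas for everyone else. No fixed group is representative at every profile, so this does not give a worst-case welfare bound of the kind we seek.

### 3.2 Leave-one-out menus

A mechanism is strategyproof if each student receives her best college from a menu that does not depend on her report. Sun and Yokoo (2026) use this standard principle.

The menus need not be compatible. In Example 1, suppose a student is offered $b$ if at least $N/2$ applicants other than herself list it, and $a$ otherwise. At $|x|=N/2$, each college receives $N/2$ students, which is infeasible.

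Goldberg and Hartline (2003) address a similar problem in auctions by random rounding, which produces agreement with good probability. Aggarwal et al. (2005) derandomize auctions through hat-guessing games, preserving revenue while bidders may face different prices. Here we need almost everyone to face the same cutoffs, at every profile.

## 4 New Mechanism: Consensus Cutoff (CC)

### 4.1 The mechanism

The numbers $D_i(p,P)$ and $W(p,P)$, over all $i$ and $p$, are the *statistics* of $P$. Each has the form $\sum_s h(s,P_s)$ with $h$ valued in $[0,1]$. There are $H=(m+1)(n+1)^m$ of them.

**Definition 3 (agreement scheme).** An *agreement scheme* with integer error $E\ge1$ consists of maps $\Pi(P)$ and $\Pi_s(P_{-s})$, for $s\in S$, whose values are profiles. At every profile $P$:

1. each statistic of $\Pi(P)$ is within $E$ of the same statistic of $P$;
2. $\Pi_s(P_{-s})=\Pi(P)$ for all but at most $E$ students.

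**Mechanism 1 (CC).** Fix an agreement scheme with error $E$.

1. Before reading any report, choose a maximal vector $\rho$ of $F\cap[0,2E]^m$. Call college $i$ *open* if $\rho_i=2E$.
2. For a profile $Q$, call $p$ *admissible* if $\rho+D(p,Q)\in F$ and $p_i=0$ at every college that is not open. Let $p(Q)$ be an admissible vector maximizing $W(p,Q)$. Break ties in favor of larger $\sum_i p_i$, and then by a fixed order.
3. Give each student $s$ the best listed college in her menu under $p(\Pi_s(P_{-s}))$.

The zero vector is admissible, so the mechanism is well defined.

**Theorem 1.** *For every hereditary constraint, CC is strategyproof. Its matching is $4E$-stable and $4E$-optimal at every profile.*

*Proof.* A student's menu does not depend on her report, so CC is strategyproof.

Fix $P$, and let $Y$ be the outcome. Put $Q=\Pi(P)$, $p=p(Q)$ and $\nu=\rho+D(p,Q)\in F$. Call $s$ exceptional if $\Pi_s(P_{-s})\ne Q$. All ordinary students choose under $p$, so there is no justified envy among them.

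The number $\nu_i(Y)$ is within $E$ of $D_i(p,P)$, and therefore within $2E$ of $D_i(p,Q)$. For an open college this gives $\nu_i-4E\le\nu_i(Y)\le\nu_i$. Any other college is in nobody's menu, so $\nu_i(Y)=0$ and $\nu_i=\rho_i<2E$.

Suppose an ordinary student prefers $i$ to her assignment. Then $p_i<n$. If $i$ is not open, maximality of $\rho$ gives $\rho+e_i\notin F$, and hence $\nu+e_i\notin F$. If $i$ is open and $\nu+e_i\in F$, then by (2) the vector $p+e_i$ is admissible and has at least the same welfare. This contradicts the choice of $p$. Thus $Y$ is $4E$-stable.

Finally, let $Y^*$ be fair with $\nu(Y^*)+4E\mathbf 1\in F$, and let $p^*$ be its cutoff vector. Then $\rho=2E\mathbf 1$ and $D(p^*,Q)\le\nu(Y^*)+E\mathbf 1$. So $p^*$ is admissible for $Q$, and

$$W(Y)\ge W(p,P)-E\ge W(p,Q)-2E\ge W(p^*,Q)-2E\ge W(Y^*)-3E.\qquad\square$$

### 4.2 Constructing agreement schemes

We compute the common description by a decision tree whose tests each read few reports. We first show that almost every student can guess the leaf, provided that few leaves are close to any profile. We then build such trees.

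The guessing rule adapts the halving algorithm (Littlestone, 1988). The aim of having few nearby outcomes is borrowed from deterministic rounding (Hoza and Klivans, 2018; Vander Woude et al., 2022).

In Lemmas 1 and 2, reports may come from any finite set. A *test of width $w$* is a real function $g$ of the profile that depends on at most $w$ students and changes by at most $1$ when one report changes. We say that it *watches* these students. A *test tree* is a finite binary tree with a test at each internal node. A profile follows the *alarm* edge if $g>0$ and the *quiet* edge otherwise.

At a profile $P$, define the *violation* of an alarm edge as $\max\{0,-g(P)\}$, and that of a quiet edge as $\max\{0,g(P)\}$. For a leaf $\ell$, let $d_\ell(P)$ be the largest violation on the path to $\ell$, or $0$ for an empty path. This is zero for the leaf reached by $P$, and it changes by at most $1$ when one report changes.

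**Lemma 1 (guessing the leaf).** *Consider a test tree with tests of width $w$. Suppose that every profile has at most $Z$ leaves with $d_\ell<\Delta$, where $1.1^\Delta\ge Z+1$. Then each student can guess the leaf from the other reports so that, at every profile, at most $3w\ln Z$ students are wrong.*

*Proof.* Give leaf $\ell$ the weight

$$\omega_\ell(P)=\max\{0,\ 1.1^{\Delta-d_\ell(P)}-1\}.$$

Let $\Omega_u(P)$ be the total weight of the leaves in the subtree of node $u$. If $P$ and $P'$ differ in one report, then $\omega_\ell(P')+1\le1.1(\omega_\ell(P)+1)$. Summing over the at most $Z$ leaves with positive weight at $P'$ gives

$$\Omega_u(P')\le1.1\,\Omega_u(P)+0.1Z.\tag{3}$$

Student $s$ replaces her own report by a fixed default, obtaining $P'$, and walks down from the root. At a test that does not watch her, she follows the edge taken by $P'$, which is also the edge taken by $P$. At a test that watches her, she goes to the child with larger $\Omega(P')$, breaking ties by a fixed rule.

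Let $A=1.1^\Delta-1\ge Z$. This is the weight at $P$ of the true leaf. Suppose that $s$ first leaves the true path at node $u$, going to child $c'$ instead of $c$. Then $\Omega_{c'}(P')\ge\Omega_c(P')$ and $\Omega_c(P)\ge A\ge Z$. Applying (3) in both directions yields

$$1.1\,\Omega_{c'}(P)+0.1\,\Omega_c(P)\ \ge\ \Omega_{c'}(P')\ \ge\ \Omega_c(P')\ \ge\ \tfrac{0.9}{1.1}\,\Omega_c(P).$$

Therefore $\Omega_{c'}(P)\ge0.6\,\Omega_c(P)$, and so $\Omega_u(P)\ge1.6\,\Omega_c(P)$.

Along the true path, $\Omega(P)$ decreases from at most $ZA$ to $A$. There are thus at most $\log_{1.6}Z\le3\ln Z$ nodes at which anyone leaves the path. At each of them, only the at most $w$ watched students can leave. $\square$

Now suppose we want to output a *label*, where each profile has a set of *correct* labels. Assume there are at most $e^\Lambda$ profiles, with $\Lambda\ge1$, and put

$$Z=\lceil10\Lambda\rceil,\qquad\Delta=\lceil\log_{1.1}(Z+1)\rceil,\qquad\sigma=40\Delta.\tag{4}$$

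A *random audit* is drawn in two steps. First draw a label and finitely many tests $f_1,\dots,f_R$ of width $w$. Then set $g_j=f_j+\xi_j$, where the $\xi_j$ are fresh independent exponential variables with mean $\sigma$. The audit *passes* at $P$ if all $g_j(P)\le0$. It is *sound* if its label is correct at every profile where it passes.

**Lemma 2 (from audits to agreement).** *Suppose that a random audit satisfies the following conditions.*

- *(A1) It is sound with probability at least $0.99$.*
- *(A2) For each profile $P$, with probability at least $1/3$, all $g_j(P)\le-\Delta$.*

*Then there is a deterministic rule that outputs a correct label at every profile. Each student can guess this label from the other reports so that, at every profile, at most $3w\ln Z$ students are wrong.*

*Proof.* Fix $P$. Let $X$ count the indices $j$ such that $g_j(P)>-\Delta$ and $g_i(P)<\Delta$ for all $i<j$. By (A2), $\Pr[X\ge1]\le2/3$.

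Condition on the tests $f_j$ and on the set $J=\{j:g_j(P)>-\Delta\}$. The noises remain independent. By memorylessness, each $j\in J$ has $g_j(P)<\Delta$ with probability at most $1-e^{-2\Delta/\sigma}\le1/20$. The event $X\ge t+1$ requires this for the first $t$ members of $J$. Hence $\Pr[X\ge t+1]\le\frac23\,20^{-t}$, and

$$\mathbb E[2^X]=1+\sum_{t\ge0}2^t\Pr[X\ge t+1]<1.75.$$

By (A1), $\mathbb E[2^X\mid\text{sound}]<1.8$. From now on, all audits are drawn conditional on being sound.

Arrange the tests of an audit in sequence along quiet edges, ending in a leaf that carries its label. Attach a new, independent audit to *each* alarm edge, and continue recursively. Call an audit *reachable* at $P$ if every edge on the way to its start has violation less than $\Delta$.

The reachable audits form a branching process whose offspring distribution is that of $X$ given soundness. Explore them one at a time. If there are more than $Z$, the first $Z$ offspring counts sum to at least $Z$. By Markov's inequality, this has probability at most $(1.8/2)^Z<e^{-\Lambda}$. A union bound gives one realization in which every profile has at most $Z$ reachable audits.

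Fix this realization. Keep the finitely many audits that are reachable at some profile, and replace each discarded subtree by a dummy leaf. A dummy leaf has $d_\ell\ge\Delta$ at every profile. Every profile therefore ends at the leaf of an audit that it passes, and the label there is correct. Each audit has one labeled leaf, so at most $Z$ leaves have $d_\ell<\Delta$. Lemma 1 applies. $\square$

We use two kinds of audit. The first selects a representative sample.

**Lemma 3 (agreeing on a sample).** *All statistics can be estimated within $E'=O(m^{1/3}(n\ln n)^{2/3})$ by a deterministic rule whose output, at every profile, is guessed from the other reports by all but $E'$ students.*

*Proof.* Take $\Lambda=nm\ln(m+1)$ in (4). Then $\ln Z$, $\Delta$ and $\sigma$ are $O(\ln n)$. Let $\varepsilon=(m\ln^2n/n)^{1/3}$, and let $b$ be the least integer with

$$2\varepsilon^2b\ge\ln(6nH),\qquad\varepsilon b\ge\Delta+\sigma\ln(3n).$$

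Since $\varepsilon=O(m/\ln n)$, we have $b=O(1+m\ln n/\varepsilon^2)$, and so $b\ln n=O(\varepsilon n)$. If $b>n$, we may take $E'\ge n$ and the claim is trivial.

Otherwise, partition $S$ uniformly at random into blocks $B_0,\dots,B_R$ of fixed sizes between $b$ and $2b$. For a statistic $h$, let $\bar h(B)$ be the average of $h(s,P_s)$ over $s\in B$. The audit has label $B_0$ and tests

$$f_j(P)=b\max_h|\bar h(B_j)-\bar h(B_0)|-3\varepsilon b,\qquad j=1,\dots,R.$$

These are tests of width $4b$. The label is correct if $|\bar h(B_0)-\bar h(S)|\le3\varepsilon$ for all $h$.

If the audit passes, then all $f_j\le0$, because the noises are nonnegative. Averaging over the blocks shows that the label is correct. This proves (A1).

Now fix $P$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives $\Pr[|\bar h(B_j)-\bar h(S)|>\varepsilon]\le2e^{-2\varepsilon^2b}$. So with probability at least $2/3$, all $f_j\le-\varepsilon b$. Also, with probability at least $2/3$, all $\xi_j\le\varepsilon b-\Delta$. This proves (A2).

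Apply Lemma 2 and output the estimates $n\bar h(B_0)$. Their error is at most $3\varepsilon n$. A student can compute them if she guesses $B_0$ and is not a member of it. This excludes at most $12b\ln Z+2b=O(\varepsilon n)$ students. $\square$

The second audit estimates a single count more accurately. It uses very many narrow tests that rarely raise an alarm, in the spirit of Ajtai's (1983) circuits for approximate majority.

**Lemma 4 (agreeing on a count).** *There is an absolute constant $C_0$ with the following property. Let $L\ge C_0\sqrt n\ln n$, and let each member $s$ of a group $G\subseteq S$ report a bit $x_s$. Then $|x|$ can be estimated within $L+1$ by a deterministic rule whose output, at every $x$, is guessed from the other bits by all but $O(|G|\ln^4n/L)$ members.*

*Proof.* Write $\gamma=|G|$. If $\gamma\le L$, output $0$. Otherwise take $\Lambda=n$ in (4).

We first compare $|x|$ with a threshold $t\in\{0,\dots,\gamma\}$. The label *low* is correct if $|x|\le t+L$, and the label *high* is correct if $|x|\ge t-L$. The audit chooses its label by a fair coin. We describe the tests for *low*. Those for *high* are obtained by complementing all bits and replacing $t$ by $\gamma-t$.

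Let $w=\lceil C_1\gamma\ln^2n/L\rceil$ for a large constant $C_1$. If $C_0$ is large enough in terms of $C_1$, then $w\le L/2<\gamma$. Draw independent uniform $w$-element subsets $V_j\subseteq G$, and put

$$f_j(x)=x(V_j)-w-3\sigma,\qquad\text{where }x(V)=\sum_{s\in V}x_s.$$

Let $\eta=e^{1/\sigma}-1\in[1/\sigma,1]$. Each test raises an alarm at $x$ with probability

$$\pi(x)=e^{-3}(1+\eta)^{-w}\,\mathbb E\big[(1+\eta)^{x(V_j)}\big].$$

We have

$$\Big(1+\eta\,\frac{\max\{0,|x|-w\}}{\gamma}\Big)^w\le\mathbb E\big[(1+\eta)^{x(V_j)}\big]\le\Big(1+\eta\,\frac{|x|}{\gamma}\Big)^w.\tag{5}$$

For the lower bound, draw the members of $V_j$ in sequence. Each has bit $1$ with conditional probability at least $(|x|-w)/\gamma$. The upper bound holds because sampling with replacement can only increase the expectation of a convex function of the sample sum (Hoeffding, 1963, Theorem 4).

Put $\pi_0=e^{-3}(1+\eta)^{-w}(1+\eta t/\gamma)^w\le1/20$, and use $R=\lceil1/(20\pi_0)\rceil$ tests. Then $1/20\le R\pi_0\le1/10$.

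If $|x|\le t$, the probability that some $g_j(x)>-\Delta$ is at most $R\pi_0e^{\Delta/\sigma}<1/3$. The same holds for the label *high* if $|x|\ge t$. The coin chooses a suitable label with probability at least $1/2$, which proves (A2).

If $|x|>t+L$, then (5) and $w\le L/2$ give

$$\frac{\pi(x)}{\pi_0}\ge\Big(1+\frac{\eta L}{4\gamma}\Big)^w\ge\exp\Big(\frac{C_1\ln^2n}{8\sigma}\Big)\ge20(n+5).$$

The last step holds for large $C_1$ because $\sigma=O(\ln n)$. An audit labeled *low* thus passes at $x$ with probability at most $e^{-R\pi(x)}\le e^{-n-5}$. A union bound over all $x$ proves (A1).

Lemma 2 now gives a deterministic comparison with $O(w\ln n)$ wrong guesses. Perform binary search with these comparisons. Start from $[\alpha,\beta]=[0,\gamma]$, maintain $\alpha-L\le|x|\le\beta+L$, and output $\alpha$ once $\beta-\alpha\le1$. This takes $O(\ln n)$ comparisons. A student who guesses all of them correctly reproduces the search. Hence $O(w\ln^2n)=O(\gamma\ln^4n/L)$ students are wrong. $\square$

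We can now prove the main result.

**Theorem 2.** *Let $2\le m\le n$. For every hereditary constraint, all college priorities and every score as in Section 2, there is a deterministic strategyproof mechanism whose matching at every profile is feasible, $k$-stable and $k$-optimal, with $k$ as in (1). The constants in (1) are absolute.*

*Proof.* Suppose a rule estimates all statistics within $E'$, and all but $E'$ students guess its output. Let $\Pi(P)$ be the first profile, in a fixed order, whose statistics are all within $E'$ of the estimates. One exists, namely $P$. Define $\Pi_s$ in the same way from the guess of $s$, using a default profile if none fits. This is an agreement scheme with error $\lceil2E'\rceil$. Theorem 1 and Lemma 3 therefore give the first bound in (1).

For the second bound, we use a standard dyadic decomposition of ranks. Let $\lambda=\lceil\log_2n\rceil+1$, and consider the dyadic subintervals of $\{1,\dots,2^{\lambda-1}\}$. Each rank lies in $\lambda$ of them. Every prefix and every suffix is a disjoint union of at most $\lambda$ of them. A *box* is the set of students whose rank vector lies in a product of $m$ dyadic intervals. Each student belongs to at most $\lambda^m$ boxes, and boxes do not depend on reports.

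For every box $G$ and list $\theta$, estimate the number of members of $G$ who report $\theta$. Use Lemma 4 with $L=\lceil C_0\sqrt n\ln^2n\rceil$. Students outside $G$ can compute this estimate exactly. Put

$$J=(2\lambda)^m|\Theta|=(m\ln n)^{O(m)}.$$

The number of students who guess any estimate wrongly is $O(Jn\ln^4n/L)=O(J\sqrt n\ln^2n)$.

Fix cutoffs $p$. The students with a given menu form a disjoint union of at most $\lambda^m$ boxes, and there are at most $2^m$ menus. A student's choice and score are determined by her menu and list. Each statistic is thus a combination of at most $J$ of our counts, with coefficients in $[0,1]$. Its estimate has error at most $J(L+1)$. We may therefore take $E'=O(J\sqrt n\ln^2n)$, which gives the second bound. $\square$

If the designer can add a few seats, the benchmark needs no spare ones.

**Corollary 1.** *In the setting of Theorem 2, suppose that outcomes may exceed a vector of $F$ by $k$ seats per college. Then there is a deterministic strategyproof mechanism that, at every profile, is fair among all but $k$ students and has welfare at most $k$ below that of every fair matching feasible in $F$.*

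*Proof.* The bound $k$ does not depend on the constraint. Apply Theorem 2 to the hereditary set $\{\nu\in\mathbb Z_+^m:\max(\nu-k\mathbf 1,0)\in F\}$. $\square$

### 4.3 A polynomial-time variant

Lemma 2 is an existence statement, and Step 2 of CC optimizes over all cutoff vectors. If we drop $k$-optimality and accept a larger error, both can be replaced by explicit procedures.

**Lemma 5.** *Let $1\le B\le n$ be an integer, and let each student report a bit $x_s$. In polynomial time one can compute an integer between $|x|$ and $|x|+\delta$, where $\delta=3B(B+1)$. Each student can guess it in polynomial time from the other bits so that at most $(2\sqrt B+1)\lceil n/B\rceil$ students are wrong.*

*Proof.* Fix a partition into $B$ blocks of size at most $\lceil n/B\rceil$. Let $c_j$ be the number of ones in block $j$. Congruences below are modulo $3(B+1)$, and the *candidates* are $0,3,\dots,3B$. Block $j$ *hits* candidate $t$ if $c_j\equiv t$, and *touches* it if $c_j\equiv t\pm1$. Each block touches at most one candidate.

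There are $B+1$ candidates, so there is a least candidate $t^*$ that no block hits. Round each $c_j$ down to an integer congruent to $t^*$, sum the results, and add $\delta$. This number lies in the required range.

A student $s$ in block $j$ knows the counts of the other blocks and $u=c_j-x_s$. She scans the candidates in order, skipping those hit by another block. She accepts a remaining candidate $t$ if neither $u$ nor $u+1$ is congruent to $t$, or if at least $\sqrt B$ other blocks touch $t$. She uses the first accepted candidate, with $u$ in place of $c_j$, and guesses $0$ if there is none. If this candidate is $t^*$, her guess is right, because $c_j\in\{u,u+1\}$ and $c_j\not\equiv t^*$.

If she accepts some $t<t^*$, then her block alone hits $t$, and at least $\sqrt B$ blocks touch $t$. There are at most $\sqrt B$ such candidates, so this affects at most $\sqrt B$ blocks. If she skips $t^*$, then her block touches $t^*$, and fewer than $\sqrt B+1$ blocks do so in total. $\square$

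We combine this lemma with the cutoff-relaxing procedure of Aziz et al. (2024), run in large steps.

**Theorem 3.** *Let $2\le m\le n$. For every hereditary constraint, there is an explicit deterministic strategyproof mechanism whose matching is feasible and $O(m^{4/3}n^{8/9})$-stable at every profile. It runs in polynomial time given a membership oracle for $F$.*

*Proof.* Let $B=\lceil m^{2/3}n^{4/9}\rceil$ and $\delta=3B(B+1)$. If $\delta>n$, return the empty matching, which is $n$-stable. Otherwise put

$$T=m^2\big(m\lceil n/\delta\rceil+1\big),\qquad K=\big\lceil T(2\sqrt B+1)\lceil n/B\rceil\big\rceil.$$

Both $\delta$ and $K$ are $O(m^{4/3}n^{8/9})$. Greedily choose a maximal $\rho\in F\cap[0,K]^m$, and call $i$ open if $\rho_i=K$.

Start with $p=z=0$. In each round, try the open colleges $i$ with $p_i<n$ in a fixed order, as follows. Form $p'$ by raising $p_i$ to $\min\{n,p_i+\delta\}$. Estimate each coordinate of $D(p',P)$ by Lemma 5, and let $z'$ be the coordinatewise minimum of this estimate and $z+\delta e_i$. If $\rho+z'\in F$, replace $(p,z)$ by $(p',z')$ and begin a new round. Stop when no college succeeds.

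This procedure uses at most $T$ counts. By (2), it maintains

$$D(p,P)\le z\le D(p,P)+\delta\mathbf 1,\qquad\rho+z\in F.$$

The mechanism runs the procedure once for each student, using her guesses as the estimates. She receives her best college under the resulting cutoffs. This is strategyproof and takes polynomial time. All but at most $K$ students guess every count of the true run, and so they face its final cutoffs $p$. Call these students ordinary. There is no justified envy among them.

At termination, $\rho+z+\delta e_i\notin F$ for every open $i$ with $p_i<n$. Starting from $\rho+z$, raise these coordinates one after another as far as $F$ permits, and call the result $\nu$. Each rises by less than $\delta$. Then $\nu+e_i\notin F$ for all these colleges, and also for those that are not open, by maximality of $\rho$. This is condition 3 of Definition 1.

At an open college, $|\nu_i(Y)-D_i(p,P)|\le K$, so $\nu_i-2K-2\delta\le\nu_i(Y)\le\nu_i$. At any other college, $\nu_i(Y)=z_i=0$ and $\nu_i<K$. Hence $Y$ is $(2K+2\delta)$-stable. $\square$

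## 5 Lower Bounds

Theorem 2 has an error of at least $\sqrt n$, uses a benchmark with spare seats, and allows many students to envy the few exceptional ones. Example 1 shows that none of these features can be removed.

**Theorem 4.** *In Example 1, let $\ell\ge0$ be an integer. Suppose that a deterministic strategyproof mechanism is feasible and matches at least $\max\{N,|x|+N/2\}-\ell$ students at every $x$. Put $r=q+\ell+1$.*

1. *We have $r\ge\sqrt N/4$.*
2. *If $q=0$, then $r>N/4$.*
3. *If at most $k$ students have justified envy at every $x$, then $k+3r>N/2$.*

*Proof.* All three claims hold if $r>N/4$, so assume $r\le N/4$. College $a$ is first on both possible lists of an applicant. By strategyproofness, whether she receives $a$ does not depend on her own bit.

Call $x$ an *$a$-profile* if more than $q$ students receive $a$, and a *$b$-profile* otherwise.

At an $a$-profile, at most $q$ students receive $b$. Since at least $N-\ell$ students are matched, fewer than $r$ applicants miss $a$. Since at most $N+q$ are matched, we also have $|x|<N/2+r$.

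At a $b$-profile, fewer than $r$ applicants receive $a$. At most $q+|x|+N/2$ students are matched, so $|x|>N/2-r$.

For part 1, call an applicant *unusual* if she misses $a$ at an $a$-profile or receives $a$ at a $b$-profile. Each profile has fewer than $r$ unusual applicants. Start from a uniformly random $x$ with $|x|=N/2-r$, and change a uniformly random zero to a one, $2r$ times. This walk starts at an $a$-profile and ends at a $b$-profile. At a step where the kind of profile changes, the applicant whose bit changes is unusual before or after the step.

Given the profile before any fixed step, the changing applicant is uniform among its zeros. Given the profile after the step, she is uniform among its ones, by symmetry. Both sets have at least $N/4$ members. A union bound gives $1\le2r\cdot2\cdot4r/N$, which proves part 1.

For part 3, start from the $a$-profile $x=0$. Suppose the current $a$-profile has more than $k+q+r$ zeros. Then some applicant with bit $0$ receives $a$ and is outside the top $k+q$ ranks at $a$. Change her bit. She still receives $a$. If the new profile were a $b$-profile, more than $k$ applicants above her would miss $a$ and have justified envy toward her. So it is again an $a$-profile.

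Repeating this step reaches an $a$-profile with $|x|\ge N-k-q-r$. Since $|x|<N/2+r$, we obtain $k+q+2r>N/2$, which proves part 3.

If $q=0$, every profile at which someone receives $a$ is an $a$-profile. The same argument then needs no restriction on ranks or envy. It reaches an $a$-profile with $|x|\ge N-r$, and so $2r>N/2$. This proves part 2. $\square$

Take welfare to be the number of matched students, and set $q=\ell=k$ for $k<N/2$. Every feasible $k$-optimal mechanism then meets the welfare hypothesis of Theorem 4. Part 1 gives $k=\Omega(\sqrt n)$. Adding students with empty lists, and unlisted colleges with $n$ seats each, extends this bound to all large $n$ and every fixed $m\ge2$. Together with Theorem 2, the optimal error for fixed $m$ is therefore $n^{1/2+o(1)}$.

Part 2 shows that an exactly feasible deterministic strategyproof mechanism can be forced to lose $\Omega(n)$ against the best fair matching without spare seats. Part 3 shows that, for $k=o(n)$, such a mechanism cannot in general be $k$-optimal and leave only $k$ students with justified envy.

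## 6 Conclusions and Future Works

Under any hereditary constraint, a deterministic and exactly strategyproof mechanism can give almost all students the same cutoffs, provided that $m=o(n/\ln^2n)$. The cutoffs can be chosen to nearly maximize welfare among fair matchings with a few spare seats. For a fixed number of colleges, the best possible error is $n^{1/2+o(1)}$.

Two questions remain open. The first is whether an error of $\sqrt n$ times a polynomial in $m$ and $\ln n$ is attainable. The second is whether a polynomial-time mechanism can match the stability bound of Theorem 2. Our bounds are asymptotic, and we make no claim about performance in small markets.
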